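# Anvil: An Optimal Monte Carlo Algorithm for Deterministic Policies in Large Chance Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Chance Constrained Markov Decision Process (CCMDP) asks for the best policy whose probability of failure stays below a bound, which may be a concave function of expected reward. Deterministic policies are often required. Existing methods for them either have a cost that grows with the number of states or, like the Monte Carlo planner Vulcan, can miss all of the available reward. We introduce Anvil, a planner that needs only a simulator and a risk free fallback action. With high probability, its deterministic policy satisfies the risk bound exactly and is within $\varepsilon$ of every deterministic policy that satisfies the bound with margin $\varepsilon$. For $A$ actions and any fixed horizon $n$, Anvil makes $\tilde O(A^{n-1}\varepsilon^{-3})$ simulator calls, however many states there are and however small the risk bound is. We prove a matching lower bound, and show that randomized policies need only $\tilde O(A^{n-1}\varepsilon^{-2})$ calls. Up to logarithms, determinism therefore costs exactly a factor of $1/\varepsilon$.

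## 1 Introduction

Monte Carlo planning makes the size of a Markov Decision Process (MDP) almost irrelevant, since a nearly optimal action can be found from a number of samples that does not depend on the number of states (Kearns, Mansour, & Ng, 2002). A bound on the probability of failure disrupts this argument, because all outcomes share one allowance of risk. If the policy must also be deterministic, so that a mission can be inspected and repeated, the problem contains knapsack and is no longer convex.

Ayton and Williams (2018) set out to plan in such problems by sampling. They wanted a deterministic policy that respects a concave risk bounding function, loses little reward, and is found without generating the state space. Their algorithm, Vulcan, imposes a sufficient condition on each state history separately. It lost a few percent of the reward in their experiments, but it has no bound on this loss, and its risk guarantee extends only to the part of the policy that it has explored.

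In this paper we show that all of these goals can be met together, and we determine the number of samples required. For a fixed horizon $n$, our algorithm Anvil uses $\tilde O(A^{n-1}\varepsilon^{-3})$ simulator calls (Theorem 2), and no algorithm can improve on this by more than logarithmic factors (Theorem 3). A randomized variant uses $\tilde O(A^{n-1}\varepsilon^{-2})$ calls (Theorem 1). With a fixed discount factor below one, the cost is polynomial in $1/\varepsilon$ for every horizon.

To our knowledge, no earlier planner for deterministic policies in general CCMDPs guarantees feasibility and near optimality at any cost independent of the number of states.

## 2 Motivating Scenario

Consider a vehicle that takes a sonar scan and then decides whether to enter a narrow passage, under a constant risk bound $\Delta_0$. Entering earns reward 1 and fails with probability $2\Delta_0$. Suppose that the scan finds the passage open with probability $2/5$. Entering whenever possible earns $2/5$ at a risk of $0.8\Delta_0$. Vulcan forbids this policy and earns nothing, because the history that enters is too risky when considered alone.

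Now suppose that the passage is always open. A randomized policy enters with probability $1/2$. A deterministic policy must instead choose a set of scans whose total probability is as large as possible without exceeding $1/2$. If there are few possible scans, their probabilities are easy to learn. If every scan is very unlikely, the scan can serve as a coin. The difficult case lies between these, at roughly $1/\varepsilon$ possible scans. In a longer mission all three cases occur along a single history.

## 3 Problem Statement

We use the model of Ayton and Williams (2018), with normalized rewards. A CCMDP consists of:

- a countable set of states, an initial state $s_0$, a set of $A\ge2$ actions, a transition function $T$, and a horizon $n\ge2$;
- an immediate risk $r(s,a)$, the probability that action $a$ leads from $s$ to a failure state;
- an expected immediate reward $R(s,a)\ge0$ and a discount factor $\gamma\in[0,1]$, such that $g(h_{0:n})=\sum_{t<n}\gamma^tR(s_t,a_t)\le1$ on every history;
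- a concave nondecreasing risk bounding function $\Delta:[0,1]\to[0,1]$ with $\Delta(1)>0$.

Here $h_{0:t}=(s_0,a_0,\dots,s_t)$ is a history of *depth* $t$, and policies may depend on the history. Failure states are absorbing, with $R=r=0$. The reward and execution risk of a policy are thus $J(\pi)=\mathbb E_\pi[g]$ and $er(\pi)=\mathbb E_\pi\sum_{t<n}r(s_t,a_t)$. A policy is *feasible* if

$$er(\pi)\le\Delta(J(\pi)).\tag{1}$$

We assume that every state has a *risk free* action, one with $r=0$, such as ending the mission. Section 8.4 gives a version without this assumption.

A simulator call at $(s,a)$ returns a draw $s'$ from $T$, together with $R(s',\cdot)$ and $r(s',\cdot)$. These values are also known at $s_0$. Nothing depends on $s_n$, so we treat it as a dummy state that is never simulated.

A policy may be too large to list, so the planner computes actions on demand. Its coins and simulator answers are read from a table $\omega$ of independent labeled entries, and reading a label again returns the same value. Once $\omega$ is fixed, the planner defines one deterministic policy $\pi_\omega$. Its *cost* is the largest number of calls made in one mission, including preprocessing.

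Samples cannot distinguish a policy on the boundary of (1) from one just beyond it. We therefore say that $\pi$ has *margin* $\varepsilon$ if $J(\pi)\ge\varepsilon$ and

$$(1+\varepsilon)\,er(\pi)\le\Delta(J(\pi)-\varepsilon).$$

A planner is *$(\varepsilon,\delta)$-correct* if, on every CCMDP and with probability at least $1-\delta$ over $\omega$, the policy $\pi_\omega$ satisfies (1) and $J(\pi_\omega)\ge J(\pi)-\varepsilon$ for every deterministic $\pi$ with margin $\varepsilon$. Feasibility is required of $\pi_\omega$ itself, so feasibility on average over $\omega$ is not enough.

We write $O^*$ to hide polynomials in $n$ and $\log(A/\varepsilon\delta)$, and $\tilde O$ to hide logarithmic factors when $n$ is fixed.

## 4 Overview of Approach

Anvil chooses a target pair of reward and risk, and divides it among the possible futures as the mission proceeds. For a parameter $\eta$ slightly below $\varepsilon$, it treats a history in one of three ways.

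*Heavy* histories have probability above roughly $\eta$. Their probabilities are learned to relative accuracy $\eta$, and their actions are chosen by dynamic programming. This is the only nonconvex optimization.

*Light* histories have probability below roughly $\eta^2$. Each runs a randomized planner with its own frozen coins, and the resulting fluctuations total about $\eta$.

*Medium* histories are the main difficulty. Treating them as heavy would take $\eta^{-4}$ samples, and treating them as light would give an error of $\sqrt\eta$. We instead partition them into cohorts of about $1/\eta$ histories and round the decisions within each cohort jointly. A mission computes only the cohorts that it meets.

We first review related work and develop the estimates that both algorithms use. We then present the randomized planner AnvilR, build Anvil from it, and prove the lower bound.

## 5 Related Work

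### 5.1 Constrained MDPs and Chance Constrained MDPs

Optimal randomized policies can be found by linear programming (Altman, 1999), while the deterministic problem is NP-hard (Feinberg, 2000). Exact methods use integer programming (Dolgov & Durfee, 2005) or heuristic search (Santana, Thiébaux, & Williams, 2016). Approximation schemes were given by Khonji, Jasour, and Williams (2019) for constant horizons and by McMahan (2024) in general. They read the whole model. We borrow from this line of work the passing of targets to successors and the use of rounded dynamic programs.

With a simulator, Vaswani, Yang, and Szepesvári (2022) obtain nearly optimal bounds for randomized policies in tabular problems. Lu and Yi (2026) obtain inverse square rates for deterministic policies, against a comparator with a safety margin, when each action has boundedly many outcomes. Both bounds grow with the number of states.

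### 5.2 Monte Carlo Planning

Besides Vulcan, constrained tree searches include CC-POMCP (Lee et al., 2018) and Threshold UCT (Kurečka et al., 2024). These randomize, and their guarantees are asymptotic. Cetin, Chen, and Goldberg (2025) solve online packing problems with exogenous randomness at a cost independent of the number of states, but exponential in a power of $1/\varepsilon$.

For unconstrained values, multilevel Monte Carlo (Giles, 2008) improves on sparse sampling (Beck et al., 2023; see also Syed & Wang, 2023). Lemma 1 applies this known method.

### 5.3 Purification and Knapsack

Randomization is unnecessary in atomless problems (Dvoretzky, Wald, & Wolfowitz, 1951; Feinberg & Piunovskiy, 2019). Lemma 8 is a quantitative version for small atoms that is computed locally from samples.

Separating large from small items goes back to Ibarra and Kim (1975). Ito, Kiyoshima, and Yoshida (2012) estimate a knapsack optimum from samples that reveal the items' values. Within a cohort we use the greedy order for multiple choice knapsack (Sinha & Zoltners, 1979). Hiding the real outcome among simulated ones, as in Section 7, follows the replica method of Hartline, Kleinberg, and Malekian (2011).

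## 6 Achievable Sets and Targets

Fix $\varepsilon,\delta\in(0,1)$ and $\kappa\in(0,1]$, and set

$$\Gamma=\frac{C_0A\log(2A)}{\kappa^2},\qquad \xi=\frac{\varepsilon}{32n},\qquad \eta=\frac{\xi}{C_1n^2\Lambda},\qquad \Lambda=C_2\,n\log\frac{2A}{\varepsilon\delta}.$$

The absolute constants $C_0,C_1,C_2$ are chosen large, in that order. Constants hidden in $O(\cdot)$ do not depend on them. Let $N_2$ and $N_3$ be the least powers of two above $8\Lambda/\eta^2$ and $8\Lambda/\eta^3$.

An event is *negligible* if its probability is at most $(A^n/\eta)^{O(1)}e^{-\Lambda}$. A union of $(A^n/\eta)^{O(1)}$ such events is again negligible. We take $C_2$ large enough that every negligible event below has probability less than $\delta\eta^2$, and that $\log_2N_3\le\Lambda$.

### 6.1 Definition of Achievable Sets

Let $\mathcal W$ be a finite, prefix closed set of histories of depth below $n$, possibly empty. Let $\rho>0$ be a *cap*. Outside $\mathcal W$ we allow only actions with $r\le\rho$. The *payoff* of a complete history is

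$$y(h_{0:n})=\Big(g(h_{0:n}),\ 1-\frac1{n\rho}\sum_{t<n:\ h_{0:t}\notin\mathcal W}r(s_t,a_t)\Big)\in[0,1]^2 .$$

For $h\notin\mathcal W$, let $Z(h)$ be the set of expected payoffs of allowed randomized continuations from $h$. Define $Z(h,a)$ likewise, with first action $a$. For a measure $\nu$ on such histories, of total mass $|\nu|\le1$, let $Z(\nu)$ be the Minkowski sum $\sum_h\nu(h)Z(h)$. These sets are compact and convex. If $T_{h,a}$ is the law of the next history, then

$$Z(h,a)=Z(T_{h,a}),\qquad Z(h)=\operatorname{conv}\bigcup_{a\text{ allowed}}Z(h,a).$$

Vectors are compared coordinatewise, and $\mathbf 1=(1,1)$. The *shortfall* of a compact set $X$ against a target $x$ is

$$\operatorname{sh}(x,X)=\min\{e\ge0:\ x\le z+e\mathbf 1\text{ for some }z\in X\}.$$

Let $d(X,Y)$ be the larger of $\max_{x\in X}\operatorname{sh}(x,Y)$ and $\max_{y\in Y}\operatorname{sh}(y,X)$. Then $\operatorname{sh}(x,Y)\le\operatorname{sh}(x,X)+d(X,Y)$. Errors in $d$ at most add under Minkowski sums. Under convex hulls of unions, they are at most their maximum.

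For a probability vector $\lambda\in\mathbb R^2$, let $V_\lambda(X)=\max_{z\in X}\lambda\cdot z$. For convex sets the minimax theorem gives

$$d(X,Y)=\max_\lambda|V_\lambda(X)-V_\lambda(Y)|.\tag{2}$$

If $X\subseteq[0,m]^2$, then $V_\lambda(X)$ is $m$-Lipschitz in $\lambda_1$.

Suppose polygons $\hat Z_j$ have errors $e_j=d(\hat Z_j,Z(\nu_j))$. To *split* a target $x$ among them is to choose $x_j\in\hat Z_j$ minimizing $\operatorname{sh}(x,\{\sum_jx_j\})$, which is a linear program. The result satisfies

$$\operatorname{sh}(x_j,Z(\nu_j))\le e_j,\qquad x\le\sum_jx_j+\Big(\operatorname{sh}\big(x,Z(\textstyle\sum_j\nu_j)\big)+\sum_je_j\Big)\mathbf 1.\tag{3}$$

### 6.2 Estimation of Achievable Sets

A *draw* from $\nu$ returns $h$ with probability $\nu(h)$, and a blank otherwise. Blanks have payoff zero.

**Lemma 1.** *Let $\nu$ be supported on depths at least $t$, where $1\le t<n$. With $O^*(\Gamma^{n-t}\eta^{-2-\kappa}/A)$ draws and calls, one can compute a convex polygon $\hat Z\subseteq[0,1]^2$ with $O(1/\eta)$ vertices such that $d(\hat Z,Z(\nu))\le\eta$ outside a negligible event.*

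*Proof.* Fix $\lambda$, write $V(h)=V_\lambda(Z(h))\in[0,1]$, and let $q=2+\ln A$. We claim that at depths at least $n-1-k$, and for $e\le1$, the value $V(h)$ can be estimated with $L^q$ error $e$ using $\Gamma^ke^{-2-\kappa}$ calls. For $k=0$ it is known exactly.

Assume the claim for $k$, and let $\mu$ be a measure on those depths. Let $\hat V_\ell$ be the estimator with error $2^{-\ell}$, with $\hat V_0=0$, and let $L=\lceil\log_2(2/e)\rceil$. For $\ell=1,\dots,L$, average

$$m_\ell=\big\lceil144\,q\,\kappa^{-1}2^{(2+\kappa/2)(L-\ell)}\big\rceil$$

independent copies of $\hat V_\ell(H)-\hat V_{\ell-1}(H)$, with $H$ drawn from $\mu$. Add the averages. The mean of the result is within $2^{-L}$ of $\sum_h\mu(h)V(h)$.

Each centered copy has $L^q$ norm at most $6\cdot2^{-\ell}$. Independent centered variables satisfy $\|\sum X_i\|_q^2\le(q-1)\sum\|X_i\|_q^2$ (Rio, 2009). Since $\sum_{j\ge0}2^{-\kappa j/2}\le4/\kappa$, the squared norm of the fluctuation is at most $36q\sum_\ell4^{-\ell}/m_\ell\le4^{-L}$. The total error is therefore at most $e$, and the number of draws and calls is at most

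$$\sum_\ell m_\ell\big(1+2\Gamma^k2^{(2+\kappa)\ell}\big)=O(q\kappa^{-2}\Gamma^ke^{-2-\kappa}).\tag{4}$$

Apply this to $\mu=T_{h,a}$ with error $e/3$ for each allowed $a$, and take the maximum. The error is at most $A^{1/q}e/3\le e$, which proves the claim for $k+1$.

Now take $\mu=\nu$ and $k=n-1-t$. The calls do not depend on $\lambda$, so one run serves a whole grid of values $\lambda_1$ with spacing at most $\eta/4$. Outside a negligible event, medians $\hat V_\lambda$ of $O(\Lambda)$ runs with $e=\eta/8$ are accurate to $\eta/4$ on the grid. Let $\hat Z$ consist of the $z\in[0,1]^2$ with $\lambda\cdot z\le\max(\hat V_\lambda,0)+\eta/4$ on the grid. Then $\hat Z\supseteq Z(\nu)$, and (2) with the Lipschitz bound gives error at most $\eta$. The cost follows from (4). ∎

When $\nu$ is an explicit finite measure, we apply Lemma 1 to $\nu/|\nu|$ and rescale, which gives error $\eta|\nu|$. The zero measure has estimate $\{0\}$. At depth $n-1$, the set $Z(h,a)$ is a known point.

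**Lemma 2.** *Let $\tilde\nu$ be the empirical measure of $N$ draws from $\nu$, and fix a function $f$ with values in $[0,1]$. Outside a negligible event,*

$$\Big|\sum_h(\tilde\nu(h)-\nu(h))f(h)\Big|\le\eta|\nu|+\frac{2\Lambda}{\eta N},\qquad d(Z(\tilde\nu),Z(\nu))=O\Big(\eta|\nu|+\frac{\Lambda}{\eta N}\Big).$$

*Proof.* Bernstein's inequality bounds the first deviation by $\sqrt{2|\nu|\Lambda/N}+\Lambda/N$, which is at most the stated quantity. Apply this to $f=1$, and to $f(h)=V_\lambda(Z(h))$ on a grid of spacing at most $\eta$. Then use (2) and the Lipschitz bound. ∎

### 6.3 Selection of the Initial Target

We try the caps $\rho_j=2^j\varepsilon\Delta(1)$ for $0\le j\le\lceil\log_2(4/\varepsilon^2)\rceil$. This search removes all dependence on the size of the risk bound.

A *skeleton* $\sigma$ assigns an action to each history in $\mathcal W$. Let $b_\sigma$ be the expected risk of the actions it takes within $\mathcal W$, and let $\mu_\sigma$ be the law of the first history outside $\mathcal W$. Suppose that for each cap and skeleton we have a finite set $X_\sigma$ and a number $\hat b_\sigma$ with

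$$d(X_\sigma,Z(\mu_\sigma))\le\xi,\qquad b_\sigma\le\hat b_\sigma\le(1+8\eta)b_\sigma+n\rho\xi.\tag{5}$$

A triple $(\rho,\sigma,x)$ with $x\in X_\sigma$ is *certified* if $x_1\ge2\xi$ and

$$\hat b_\sigma+n\rho(1-x_2+2\xi)\le\Delta(x_1-2\xi).\tag{6}$$

**Lemma 3.** *Assume (5).*

*(a) If $(\rho,\sigma,x)$ is certified, then any allowed continuation of $\sigma$ with expected payoff at least $x-2\xi\mathbf 1$ is feasible and has reward at least $x_1-2\xi$.*

*(b) If $\pi$ has margin $\varepsilon$ and is deterministic on $\mathcal W$, then some certified triple has $x_1-2\xi\ge J(\pi)-\varepsilon/2$.*

*Proof.* In (a), the execution risk is at most the left side of (6), and $\Delta$ is nondecreasing.

For (b), let $\sigma$ be the restriction of $\pi$ to $\mathcal W$. Put $\beta=er(\pi)-b_\sigma\le\Delta(1)$ and $\alpha=\varepsilon/4$. Let $\pi_j$ follow $\pi$ until, outside $\mathcal W$, it would take an action with $r>\rho_j$, and take risk free actions from then on. If this switch has probability $q_j$, it loses at most $q_j$ in reward and saves at least $q_j\rho_j$ in risk. In particular $q_j\le\beta/\rho_j$, which is at most $\alpha$ for the largest cap.

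Take the least $j$ with $q_j\le\alpha$, and let $\rho=\rho_j$. If $j=0$, use $\pi_0$. Otherwise mix $\pi_j$ and $\pi_{j-1}$ so that the switch has probability exactly $\alpha$, which saves at least $\alpha\rho/2$. In both cases we obtain $z\in Z(\mu_\sigma)$ with

$$z_1\ge J(\pi)-\alpha,\qquad n\rho(1-z_2)\le\beta-\alpha(\rho-\rho_0)/2.$$

Choose $x\in X_\sigma$ with $x\ge z-\xi\mathbf 1$. Then $x_1-2\xi\ge J(\pi)-\varepsilon/2\ge\varepsilon/2$. Because $4n\xi=\alpha/2$, the left side of (6) is at most

$$(1+8\eta)\,er(\pi)+4n\rho\xi-\alpha(\rho-\rho_0)/2=(1+8\eta)\,er(\pi)+\varepsilon^2\Delta(1)/8.$$

Let $D=\Delta(J(\pi)-\varepsilon/2)$. The margin bounds the first term by $(1+\varepsilon/2)D/(1+\varepsilon)\le(1-\varepsilon/4)D$. Concavity gives $D\ge\varepsilon\Delta(1)/2$, so the second term is at most $\varepsilon D/4$. The sum is at most $D\le\Delta(x_1-2\xi)$. ∎

Both algorithms select the certified triple with the largest $x_1$. If there is none, they take only risk free actions, which is feasible, and by (b) there is no policy to compete with. Since $\operatorname{sh}(x,Z(\mu_\sigma))\le\xi$, it remains to realize the selected target with a further loss of at most $\xi$.

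## 7 AnvilR: A Randomized Algorithm

**Theorem 1.** *AnvilR has cost $O^*(\Gamma^{n-1}\varepsilon^{-2-\kappa})$. With probability at least $1-\delta$ over its preprocessing, the randomized policy it executes is feasible and has reward at least $J(\pi)-\varepsilon$ for every randomized $\pi$ with margin $\varepsilon$.*

The central step converts a target for a measure $\nu$ into a target for the one history that occurred.

> **Pass$(\nu,N,x,h)$**
>
> 1. Put $h$ in a uniformly random position $i$ of a list of length $N$. Fill the other positions with independent draws from $\nu$. For an interval $I$ of positions, let $\nu_I$ give mass $1/N$ to each nonblank entry in $I$.
> 2. Start with the whole list and target $x$. While the current interval has more than one position, estimate $Z(\nu_I)$ for its two halves, split its target between them, and move to the half containing $i$.
> 3. Return $N$ times the target of position $i$.

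To prove Theorem 1, we use two lemmas.

**Lemma 4.** *For $N\in\{N_2,N_3\}$, the output $x(h)$ of Pass satisfies $\mathbb E\operatorname{sh}(x(h),Z(h))\le2\eta$ and*

$$\sum_h\nu(h)\,\mathbb E\,x(h)\ge x-\Big(\operatorname{sh}(x,Z(\nu))+O\big(\Lambda\eta|\nu|+\eta^2+\tfrac{\Lambda}{\eta N}\big)\Big)\mathbf 1.$$

*Proof.* Let $e_I$ be the error of the estimate for $I$. It is at most $\eta|\nu_I|$ outside a negligible event, and never exceeds $|\nu_I|$. Given the list, its expectation is thus at most $2\eta|\nu_I|$. Taking $I=\{i\}$ in (3) proves the first claim.

Now take a list of $N$ independent draws, and perform the splits on all dyadic intervals. This gives targets $x^{(1)},\dots,x^{(N)}$, which are zero at blanks. Conditioned on entry $i$ being $h$, the vector $Nx^{(i)}$ has the law of the output of Pass with $h$ in position $i$. Averaging over $i$ gives

$$\sum_h\nu(h)\,\mathbb E\,x(h)=\mathbb E\sum_ix^{(i)}.$$

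Let $\tilde\nu$ be the empirical measure of the list. Adding (3) over all splits gives

$$x\le\sum_ix^{(i)}+\Big(\operatorname{sh}(x,Z(\tilde\nu))+2\sum_Ie_I\Big)\mathbf 1.$$

Each of the $\log_2N\le\Lambda$ levels contributes at most $2\eta|\nu|$ to $\mathbb E\sum_Ie_I$. Lemma 2 replaces $\tilde\nu$ by $\nu$, and its negligible event contributes at most $\eta^2$. ∎

> **Follow$(h,x)$**
>
> 1. Compute an estimate $\hat Z(h,a)$ for each allowed action.
> 2. Find a distribution over pairs $(a,z)$ with $z\in\hat Z(h,a)$ that minimizes $\operatorname{sh}(x,\{\mathbb Ez\})$. Draw $(a,z)$, take $a$, and observe the next history $h'$.
> 3. Unless $h'$ has depth $n$, run Follow$(h',\text{Pass}(T_{h,a},N_2,z,h'))$.

**Lemma 5.** *The expected payoff of Follow$(h,x)$ is at least $x-(\operatorname{sh}(x,Z(h))+O(n\Lambda\eta))\mathbf 1$. It makes $O^*(\Gamma^{n-1}\eta^{-2-\kappa})$ calls.*

*Proof.* We show by induction that each remaining step adds $O(\Lambda\eta)$ to the loss. At depth $n$ we have $Z(h)=\{y(h)\}$, so the loss is the shortfall alone.

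At an earlier depth, the largest error in step 1 has expectation at most $2\eta$. Hence $\mathbb Ez\ge x-(\operatorname{sh}(x,Z(h))+2\eta)\mathbf 1$ and $\mathbb E\operatorname{sh}(z,Z(h,a))\le2\eta$. By Lemma 4, the next target $x'$ satisfies $\mathbb Ex'\ge\mathbb Ez-O(\Lambda\eta)\mathbf 1$ and $\mathbb E\operatorname{sh}(x',Z(h'))\le2\eta$. This completes the induction.

Each step uses $N_2$ draws and at most $A+2\Lambda$ estimates from Lemma 1. ∎

*Proof of Theorem 1.* AnvilR takes $\mathcal W=\emptyset$, so there is one skeleton, with $\hat b_\sigma=b_\sigma=0$ and $Z(\mu_\sigma)=Z(s_0)$. For each cap, let $X_\sigma$ be $\operatorname{conv}\bigcup_a\hat Z(s_0,a)$, rounded down to the grid $\eta^2\mathbb Z^2$. Then (5) holds outside a negligible event. Select a triple and run Follow$(s_0,x)$ with fresh coins. By Lemma 5 the expected payoff is at least $x-2\xi\mathbf 1$, and Lemma 3 applies. ∎

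## 8 Anvil: A Deterministic Algorithm

**Theorem 2.** *Anvil is $(\varepsilon,\delta)$-correct and has cost $O^*(\Gamma^{n-1}\varepsilon^{-3-\kappa})$. Its number of arithmetic operations and evaluations of $\Delta$ is polynomial in this bound.*

For fixed $n$ and small $\varepsilon$, taking $\kappa=1/\ln(1/\varepsilon)$ gives $\tilde O(A^{n-1}\varepsilon^{-3})$ here and $\tilde O(A^{n-1}\varepsilon^{-2})$ in Theorem 1. We develop the algorithm through three lemmas.

### 8.1 Classification of Histories

Let $p(h)$ be the product of the transition probabilities along $h$. It is the probability of reaching $h$ under any deterministic policy that takes the actions in $h$. For a set $G$ of histories, $p_G$ is the restriction of $p$ to $G$, and $p(G)$ is its mass.

For every action sequence of length below $n$, simulate $N_3$ trajectories. Let $\hat p(h)$ be the frequency of $h$ among the trajectories for its action sequence. Among histories of depth below $n$, define

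$$\mathcal W=\{h:\hat p\ge\eta\text{ on all prefixes of }h\},\qquad\mathcal M=\{h:\hat p\ge3\eta^2\text{ on all prefixes of }h\},$$

where $h$ counts as its own prefix. Histories in $\mathcal W$ are *heavy*, and those in $\mathcal M\setminus\mathcal W$ are *medium*. All others, including those of depth $n$, are *light*.

**Lemma 6.** *Outside a negligible event, the following hold for all $h$ of depth below $n$.*

*(a) If $h\in\mathcal M$, then $p(h)\ge\eta^2$ and $p(h)/2\le\hat p(h)\le2p(h)$. Otherwise $p(h)\le6\eta^2$.*

*(b) If $h\in\mathcal W$, then $p(h)\ge\eta/2$ and $|\hat p(h)-p(h)|\le2\eta p(h)$. Otherwise $p(h)\le2\eta$.*

*Proof.* Fix an action sequence. At most $\eta^{-2}$ of its histories have $p\ge\eta^2$, and for each of them Lemma 2 gives $|\hat p-p|\le\eta p+\eta^2/4\le p/2$. The others can be grouped greedily into at most $\eta^{-2}+1$ sets of mass at most $2\eta^2$. By Lemma 2, each such set has frequency below $3\eta^2$. This proves the claims for members of $\mathcal M$ and $\mathcal W$.

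A nonmember has a prefix whose frequency is below the threshold. That prefix has probability at most twice the threshold, and $p$ does not increase along a history. ∎

From now on we condition on these conclusions.

### 8.2 Cohorts

Fix a cap, a skeleton $\sigma$ and a target $x$. We define a tree of *groups*. Each group $G$ is a finite set of histories, with an action for each member and one target $x_G$. The root is the set $\mathcal W_\sigma$ of heavy histories consistent with $\sigma$, with the actions of $\sigma$ and target $x$. The other groups are called *cohorts*.

Let $G^+$ be the set of histories outside $\mathcal W$ that extend a member of $G$ by its action and one outcome. At the root, $p_{G^+}=\mu_\sigma$. To draw from $p_U$ for $U\subseteq G^+$, simulate from $s_0$ using the actions of $G$ and its ancestors, and return a blank unless $U$ is reached.

> **Divide$(G)$**
>
> 1. Sort the medium histories in $G^+$ by decreasing $\hat p$. Cut them into consecutive blocks of $\lceil1/\eta\rceil$, with the last block possibly smaller. These cohorts are the children of $G$. Let $\mathcal L(G)$ be the light histories in $G^+$.
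> 2. Take $N_3$ draws from $p_{G^+}$. For each part $U$, meaning a child or $\mathcal L(G)$, estimate the achievable set of the empirical measure restricted to $U$.
> 3. Split $x_G$ among the parts, giving targets $x_U$.

By Lemma 6(a) there are at most $1/\eta+2$ parts. By Lemmas 1 and 2, outside a negligible event, the estimate for $U$ approximates $Z(p_U)$ with error

$$e_U=O(\eta\,p(U)+\eta^2).\tag{7}$$

> **Assign$(G)$**, for a cohort $G$
>
> 1. For each $h\in G$ and allowed $a$, estimate $Z(h,a)$. Let $\hat Z(h)=\operatorname{conv}\bigcup_a\hat Z(h,a)$.
> 2. Start each $h$ at the left end of the Pareto frontier of $\hat Z(h)$. Traverse the edges of all these frontiers one at a time, from flattest to steepest. Let $z_h^k$ be the vertex occupied by $h$ after $k$ moves.
> 3. Let $\tilde p$ be the empirical measure of $N_3$ fresh draws from $p_G$. Choose $k$ minimizing $\operatorname{sh}(x_G,\{\sum_h\tilde p(h)z_h^k\})$.
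> 4. Give each $h$ an action $a_h$ with $z_h^k\in\hat Z(h,a_h)$.

Step 4 is possible because every vertex of $\hat Z(h)$ belongs to one of the polygons $\hat Z(h,a)$. The sequence in step 2 is short and does not depend on the weights. We therefore need not learn the individual probabilities $p(h)$ accurately. Write $m(G)=\max_{h\in G}p(h)$.

**Lemma 7.** *Outside a negligible event, Assign$(G)$ ensures*

$$\operatorname{sh}(x_G,Z(p_{G^+}))\le\operatorname{sh}(x_G,Z(p_G))+m(G)+O(\eta\,p(G)+\eta^2).$$

*Proof.* By Lemma 1, the polygon $P=\sum_{h\in G}p(h)\hat Z(h)$ is within $\eta p(G)$ of $Z(p_G)$. Let $w^k=\sum_hp(h)z_h^k$. While an edge with normal $\lambda$ is traversed, every history is at a maximizer of $\lambda\cdot z$ over its polygon. The path through $w^0,w^1,\dots$ thus lies on the Pareto frontier of $P$ and joins its two ends, so it is the whole frontier. Consecutive points differ by at most $m(G)$ in each coordinate. Hence some $k$ has

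$$\operatorname{sh}(x_G,\{w^k\})\le\operatorname{sh}(x_G,Z(p_G))+\eta p(G)+m(G).$$

There are $O(A/\eta^2)$ values of $k$, and the $z_h^k$ are independent of $\tilde p$. By Lemma 2, step 3 estimates every $w^k$ to within $O(\eta p(G)+\eta^2)$. The chosen $k$ therefore satisfies the same bound up to this error. Finally, $Z(p_{G^+})=\sum_hp(h)Z(h,a_h)$, which has shortfall at most $\eta p(G)$ against the chosen $w^k$. ∎

> **Execute$(\sigma,x)$**
>
> 1. Let $G$ be the root group. Follow $\sigma$ up to the first history $h\notin\mathcal W$.
> 2. Run Divide$(G)$.
> 3. If $h$ is light, finish the mission with Follow$(h,\text{Pass}(p_{\mathcal L(G)},N_3,x_{\mathcal L(G)},h))$.
> 4. Otherwise replace $G$ by its child containing $h$, and run Assign$(G)$. Take $a_h$, replace $h$ by the next history, and return to step 2.

Divide and Assign read table entries labeled by $G$, so all missions that meet a group compute the same results for it. Step 3 reads entries labeled by the first light history and by the current depth. Thus Execute defines a single deterministic policy for each $\omega$.

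**Lemma 8.** *Outside a negligible event, this deterministic policy has expected payoff at least $x-(\operatorname{sh}(x,Z(\mu_\sigma))+\xi)\mathbf 1$. Each mission makes $O^*(\Gamma^{n-1}\eta^{-3-\kappa})$ calls.*

*Proof.* We analyze the whole tree of groups, although a mission computes only one branch.

*Number of groups.* There are fewer than $n$ generations of cohorts. A mission meets at most one history in each, so each generation has total mass at most 1. A full cohort has mass at least $\eta$, and each group has at most one child that is not full. Generation $j$ therefore contains at most $1+j/\eta$ cohorts, and there are $O(n^2/\eta)$ groups in all. Each reads fresh entries, so (7) and Lemma 7 hold for all groups outside a negligible event.

*Rounding errors.* The first child of the root has $m\le2\eta$ by Lemma 6(b). The first child of a cohort $G$ has $m\le m(G)$. Any later child $G''$ is immediately preceded by a full cohort $G'$. By the sorting and Lemma 6(a), $m(G'')\le4p(h)$ for every $h\in G'$, so $m(G'')\le4\eta p(G')$. The sum of $m$ over generation $j$ is thus at most $2\eta+4j\eta$, and its sum over all cohorts is $O(n^2\eta)$.

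*Targets.* Add the second inequality of (3) over all calls of Divide. For a cohort $G$, bound its shortfall term using Lemma 7 and $\operatorname{sh}(x_G,Z(p_G))\le e_G$. The targets of the cohorts cancel. Every mission has exactly one first light history, so $\sum_Gp(\mathcal L(G))=1$. With (7) and the two preceding paragraphs, this gives

$$x\le\sum_Gx_{\mathcal L(G)}+\big(\operatorname{sh}(x,Z(\mu_\sigma))+O(n^2\eta)\big)\mathbf 1.\tag{8}$$

*Light histories.* Condition on all entries labeled by groups. For $h\in\mathcal L(G)$, let $Y(h)\in[0,1]^2$ be the expected payoff of the deterministic continuation from $h$. It depends only on the entries labeled by $h$, and its mean over those entries is the expected payoff of Pass followed by Follow. By Lemmas 4 and 5, and since $\operatorname{sh}(x_{\mathcal L(G)},Z(p_{\mathcal L(G)}))\le e_{\mathcal L(G)}$,

$$\sum_{h\in\mathcal L(G)}p(h)\,\mathbb EY(h)\ge x_{\mathcal L(G)}-O\big(n\Lambda\eta\,p(\mathcal L(G))+\eta^2\big)\mathbf 1.\tag{9}$$

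The expected payoff of the policy is $\sum_hp(h)Y(h)$, summed over first light histories. The $Y(h)$ are independent, and they are constant at depth $n$. The remaining histories have $\sum_hp(h)^2\le6\eta^2$ by Lemma 6(a). By Hoeffding's inequality, both coordinates of the sum are within $\eta\sqrt{3\Lambda}$ of their means outside a negligible event. Together with (8) and (9), the loss beyond the initial shortfall is $O(n^2\Lambda\eta)\le\xi$.

*Cost.* A mission runs Divide and Assign at most $n$ times each. Each run simulates $N_3$ trajectories and computes $O(A/\eta)$ estimates from Lemma 1. Step 3 occurs once, and its cost is within the same bound by Lemmas 1 and 5. ∎

### 8.3 Choice of the Skeleton

*Proof of Theorem 2.* Anvil classifies the histories, selects a triple as in Section 6.3, and runs Execute. We must provide the estimates in (5).

Fix a cap. For $h\in\mathcal W$ ending in state $s$, and for each action $a$, let $\nu_{h,a}$ be $T_{h,a}$ restricted to histories outside $\mathcal W$. Estimate $Z(\nu_{h,a})$, multiply by $\hat p(h)$, and round all points down to $\eta^2\mathbb Z^2$. Call the resulting set $X(h,a)$. Round $\hat p(h)r(s,a)/(1-2\eta)$ up to a multiple of $\eta^2\rho$, and call it $\hat b(h,a)$. Put

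$$X_\sigma=\sum_{h\in\mathcal W_\sigma}X(h,\sigma(h)),\qquad\hat b_\sigma=\sum_{h\in\mathcal W_\sigma}\hat b(h,\sigma(h)).$$

By Lemmas 1 and 6(b), outside a negligible event each $X(h,a)$ is within $O(\eta p(h))$ of $p(h)Z(\nu_{h,a})$. Lemma 6(b) also gives

$$p(h)r(s,a)\le\hat b(h,a)\le(1+8\eta)p(h)r(s,a)+\eta^2\rho.$$

Now $\mu_\sigma=\sum_{h\in\mathcal W_\sigma}p(h)\nu_{h,\sigma(h)}$, while $p(\mathcal W_\sigma)\le n$ and $|\mathcal W_\sigma|\le2n/\eta$. Thus (5) holds for all skeletons at once. Lemma 8 gives expected payoff at least $x-2\xi\mathbf 1$, and Lemma 3 proves correctness.

Classification takes $O^*(A^{n-1}\eta^{-3})$ calls. There are at most $A^t/\eta$ heavy histories of depth $t$. For each cap, the $A$ estimates at such a history take $O^*(\Gamma^{n-1-t}\eta^{-2-\kappa})$ calls in total. Since $A\le\Gamma$, this and Lemma 8 give the stated cost. Should a negligible event cause this budget to be exhausted, Anvil stops planning and takes risk free actions.

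The skeletons need not be enumerated. The attainable pairs $(\hat b_\sigma,x)$ with $\hat b_\sigma\le\Delta(1)$ lie on a grid of polynomial size. They are computed from the leaves of $\mathcal W$ upward, by taking Minkowski sums over heavy outcomes and unions over actions. All other steps are sorts, planar convex hulls and linear programs. ∎

### 8.4 Extensions

**Discounted problems.** Suppose $\gamma<1$ and $R\le1-\gamma$. Plan for $1+\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$ steps, and take risk free actions afterward. Truncating a policy costs at most $\varepsilon$ in reward and adds no risk, so margin $2\varepsilon$ becomes margin $\varepsilon$. The risk free tail preserves feasibility. With $\kappa=1$, the planner is therefore $(2\varepsilon,\delta)$-correct at cost $\varepsilon^{-O(\log(2A)/(1-\gamma))}\operatorname{polylog}(1/\delta)$ for $\varepsilon\le1/2$, even if the horizon is infinite.

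**No risk free action.** Use a single cap $\rho$ that bounds all immediate risks, for example $\rho=1$. In the proof of Lemma 3(b), let $z$ be the payoff of $\pi$ itself. The left side of (6) is then at most $(1+8\eta)er(\pi)+4n\rho\xi\le er(\pi)+\varepsilon\rho$. Theorems 1 and 2 hold with the additive margin $er(\pi)+\varepsilon\rho\le\Delta(J(\pi)-\varepsilon)$, whenever a policy with this margin exists.

## 9 A Matching Lower Bound

**Theorem 3.** *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for all $A,n\ge2$, all $\varepsilon\le\varepsilon_0$, and every constant risk bound $\Delta_0\in(0,1/2]$. Every $(\varepsilon,1/4)$-correct planner has cost at least*

$$c_0\,\frac{A^{n-1}}{\varepsilon^3\log^3(1/\varepsilon)}.$$

We use the moment matching method of Lepski, Nemirovski, and Spokoiny (1999), in the following form. There is $c\in(0,1]$ such that, for every even $L\ge2$, there are probability measures $\phi_0,\phi_1$ on $[-1,1]$ with equal moments of orders up to $L$ and

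$$\int|u|\,d\phi_1-\int|u|\,d\phi_0\ge c/L.$$

This is Lemma 1 of Cai and Low (2011), combined with Bernstein's bound on polynomial approximation of $|u|$.

For an integer $K$, put $\theta=1/(8K)$ and $L=2\lceil2\log_2K\rceil$. For $u\in[-1,1]^K$, let $P_u$ give probability $(1\pm\theta u_i)/(2K)$ to the outcome $(i,\pm)$. For $b\in\{0,1\}$, let $\Phi_b$ be $\phi_b^{\otimes K}$ conditioned on $K^{-1}\sum_i|u_i|$ being within $c/(4L)$ of its mean.

**Lemma 9.** *Draw $u$ from $\Phi_b$, and then draw $m=32K^3$ independent samples from $P_u$. The laws of the samples for $b=0$ and $b=1$ have total variation distance $o(1)$ as $K\to\infty$.*

*Proof.* By Hoeffding's inequality the conditioning changes each law by $o(1)$, so we may remove it. The indices $i$ of the samples are uniform whatever $u$ is. Index $i$ occurs $m_i$ times, with mean $32K^2$. By Chebyshev's inequality, all $m_i\le64K^2=\theta^{-2}$ with probability at least $1-1/(32K)$.

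Condition on such a sequence of indices. The sign vectors of different indices are then independent. For one index with parameter $v$, the density of its signs $\tau_1,\dots,\tau_{m_i}$ relative to fair signs is $\ell_v=\prod_k(1+\theta v\tau_k)$. Under fair signs, $\mathbb E[\ell_v\ell_{v'}]=(1+\theta^2vv')^{m_i}$. Therefore

$$\Big\|\int\ell_v\,d(\phi_1-\phi_0)\Big\|_2^2=\sum_{k>L}\binom{m_i}{k}\theta^{2k}\Big(\int v^k\,d(\phi_1-\phi_0)\Big)^2\le4\sum_{k>L}\frac1{k!}\le8K^{-4}.$$

The total variation distance is $O(K^{-2})$ for each index, and $O(1/K)$ in all. ∎

*Proof of Theorem 3.* Let $K$ be the largest integer with $\varepsilon\le c\theta/(5L)$, so that $K=\Theta(1/(\varepsilon\log(1/\varepsilon)))$.

Take $\gamma=1$. The first $n-2$ actions move deterministically down a tree. The next action completes the choice of one of $M=A^{n-1}$ *arms*. Arm $j$ leads to one of $2K$ states, drawn from $P_{u^j}$. So far there is no reward or risk. In the last step, one action has reward 1 and risk $2\Delta_0/(1+4\theta)$, and the others have neither.

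A deterministic policy chooses an arm and a set $S$ of outcomes at which to take the reward. It earns $P_{u^j}(S)$, and it is feasible exactly when this is at most $(1+4\theta)/2$. If $|S|>K$, then $P_{u^j}(S)\ge(1+8\theta)(1-\theta)/2$, which is infeasible. Among sets with $|S|\le K$, the best takes the likelier outcome of each pair and earns

$$v_j=\frac12+\frac{\theta}{2K}\sum_i|u_i^j|.$$

This policy has margin $\varepsilon$, because $(1+\varepsilon)(1+\theta)\le1+4\theta$.

Under $\mathbb P_0$, draw all $u^j$ independently from $\Phi_0$. Under $\mathbb P_j$, draw $u^j$ from $\Phi_1$ instead. Then $v_j$ exceeds the value of every other arm by at least $c\theta/(4L)>\varepsilon$. A correct planner must therefore choose arm $j$ with $\mathbb P_j$-probability at least $3/4$.

Suppose the planner has cost $Q$. Let $E_j$ be the event that it chooses arm $j$, or samples arm $j$ more than $m$ times before choosing. At most $1+Q/m$ of these events occur in any run, so some $j$ has $\mathbb P_0(E_j)\le(1+Q/m)/M$. The event $E_j$ is determined by the planner's coins, the other arms, and the first $m$ samples of arm $j$. Lemma 9 and $M\ge2$ give

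$$\frac34\le\mathbb P_j(E_j)\le\frac12+\frac{Q}{mM}+o(1).$$

For small $\varepsilon$ it follows that $Q\ge mM/5=\Omega(A^{n-1}K^3)$. ∎

On these instances a randomized policy is optimal without any samples, since it can take the reward with probability $(1+4\theta)/2$. The whole cost is due to determinism.

## 10 Conclusions

We presented Anvil, which finds feasible and nearly optimal deterministic policies for CCMDPs with concave risk bounding functions. Its cost depends on neither the number of states nor the size of the risk bound. At every fixed horizon the sample complexity of this problem is $\tilde\Theta(A^{n-1}\varepsilon^{-3})$, while $\tilde O(A^{n-1}\varepsilon^{-2})$ suffices for randomized policies.

These are worst case bounds with unoptimized constants, and we have not tested the algorithm experimentally. The lower bound applies when transition probabilities are accessible only through samples. Whether access to their numerical values lowers the exponent remains open.
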